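# Learning with Feature-Dependent Label Noise: Optimal Rounds, Accuracy and Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Under polynomial margin diminishing (PMD) label noise, the guarantee for progressive label correction is a classifier that differs from the Bayes classifier on mass at most $3c^*\epsilon$. Here $\epsilon$ is the tolerance in a level set consistency assumption, and $c^*$ bounds the margin density. That guarantee needs infinitely many examples and order $1/\epsilon$ training rounds. For the standard losses, we show that smoothing the corrected labels in a shrinking band attains $(1+\gamma)c^*\epsilon$, for any fixed $\gamma>0$, in $2\log_2\log_2(1/\epsilon)+O(1)$ rounds. We also settle the sample complexity. For a class of complexity $d$ and arbitrary label noise, a second estimator attains $c^*\epsilon+O(\sqrt\epsilon\,(d/n)^{1/4})$ from $n$ examples. The limit $c^*\epsilon$ is exactly optimal, and the round and sample bounds are optimal up to constant factors.

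## 1 Introduction

Annotators make most of their mistakes on ambiguous examples, so label noise depends on the features. Classical guarantees, which assume one flip rate per class (Natarajan et al., 2013), do not cover such noise.

A common remedy alternates between training a model and relabeling the data with its predictions. Zhang et al. (2021) gave a convergence theorem for this strategy. They assume that the noise is PMD, that the hypothesis class is level set $(\alpha,\epsilon)$-consistent, and that the margin density lies in $[c_*,c^*]$ with $c_*>0$. Their analysis is asymptotic, and they leave the sample complexity open.

In this paper, we determine how many rounds and examples this model requires, and what accuracy it permits. In the table, error means disagreement with the Bayes classifier, and all parameters other than $\epsilon,d,n$ are fixed.

| | Noise | Data | Rounds | Error |
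|---|---|---|---|---|
| Zhang et al. (2021) | PMD | infinite | $\widetilde O(1/\epsilon)$ | $3c^*\epsilon$ |
| Theorem 1(a) | PMD | infinite | $2\log_2\log_2\frac1\epsilon+O(1)$ | $(1+\gamma)c^*\epsilon$ |
| Theorem 1(b) | arbitrary | $n$ examples | one min–max problem | $c^*\epsilon+O(\sqrt\epsilon(d/n)^{1/4})$ |

Theorem 2 gives matching lower bounds. We drop the pointwise lower bound on the density. We add a regularity condition on the loss, which Zhang et al. leave unspecified. It covers the cross-entropy, square and absolute losses.

Earlier proofs use only the inequality that consistency supplies. We also use the fact that the trained model minimizes a risk. Imagine cleaning the labels in decreasing order of margin. At each moment the minimizer is accurate on the points about to be cleaned, so the minimal risk falls at a known rate. Summing these decrements gives a global inequality that does not involve $\alpha$. Both of our upper bounds follow from it.

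The inequality also shows that level set consistency is a much stronger assumption than it appears. We discuss this at the end of Section 3.

**Related works.** Menon et al. (2018) proved consistency under structured instance-dependent noise. Im and Grigas (2023) and Zhu et al. (2024) studied the limits of learning under more general noise, without level set consistency. Zheng et al. (2020) analyzed a single correction step.

The closest work is Zhang et al. (2021), whose model and pure level sets we adopt. Xu et al. (2023) and Lian et al. (2022) carried that analysis over to multi-class partial labels. Their theorems are also asymptotic and use order $1/\epsilon$ rounds. Their error bounds read $c^*\epsilon$, but their consistency tolerance is $\epsilon/6$.

Several of our tools come from elsewhere. Summing risk decrements is an envelope argument (Milgrom and Segal, 2002). Label smoothing under noise was studied by Lukasik et al. (2020), and shrinking bands by Awasthi et al. (2017). Square-root schedules give doubly logarithmic bounds in bandits (Cesa-Bianchi et al., 2013). Our second estimator combines confidence maximization (Grandvalet and Bengio, 2004) with min–max truncation of loss differences (Audibert and Catoni, 2011). Revealing one layer per round is a standard device in adaptivity lower bounds (Balkanski and Singer, 2018).

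## 2 Method

We first recall the noise family and then describe the two procedures.

**Notations and preliminaries.** Let $(x,y)\sim D$ on $\mathcal X\times\{0,1\}$, with posterior $\eta(x)=\mathbb P[y=1\mid x]$ and Bayes classifier $\eta^*=\mathbb 1\{\eta\ge\frac12\}$. Define
$$t=|\eta-\tfrac12|,\qquad \sigma=2\eta^*-1,\qquad L(s)=\{x:t(x)\ge s\},\qquad S(s)=\mathbb P[L(s)].$$
For a scoring function $h:\mathcal X\to[0,1]$, put
$$y_h=\mathbb 1\{h\ge\tfrac12\},\qquad m_h=\sigma(h-\tfrac12),\qquad \operatorname{err}(h)=\mathbb P[y_h\ne\eta^*].$$

A *labeling* $q:\mathcal X\to[0,1]$ gives the probability that the training label is 1. That label differs from $\eta^*$ with probability $w_q=|q-\eta^*|$. We call $q$ *exact* on a set if $w_q=0$ there. Given a loss $\phi$ and a class $\mathcal H$, let
$$\mathcal R(h,q)=\mathbb E[q\,\phi(h)+(1-q)\,\phi(1-h)],\qquad V(q)=\inf_{h\in\mathcal H}\mathcal R(h,q).$$
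One *round* of training on $q$ returns a minimizer $f_q\in\mathcal H$. Pointwise statements hold almost everywhere, and suprema are assumed measurable.

### 2.1 Poly-Margin Diminishing Noise

Let $\tau_{i,j}(x)$ be the probability that label $i$ is recorded as $j$, and let $\tilde\eta$ be the resulting labeling.

**Definition 1 (PMD noise; Zhang et al., 2021).** The noise is PMD with margin $t_0\in(0,\frac12)$ if, for some $c_1,c_2>0$,
$$\tau_{1,0}\le c_1(1-\eta)^{1+c_2}\ \text{ where }\eta\ge\tfrac12+t_0,\qquad \tau_{0,1}\le c_1\eta^{1+c_2}\ \text{ where }\eta\le\tfrac12-t_0.$$

Every labeling $q$ that is exact on some $L(s)$, with $0<s<\frac12$, arises from PMD noise. To see this, take $\tau_{0,1}=q$ and $\tau_{1,0}=1-q$.

### 2.2 The Smoothed Correction Algorithm

A *hard round* replaces $f$ by the model trained on $y_f$. A *smoothed round* first flips the predicted label with probability $\lambda$ wherever $f$ is not confident. Each mispredicted point in that band then carries its Bayes label with probability $\lambda$, which lets the next model recover it.

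The constants $\alpha,\epsilon,c,\Lambda$ are introduced in Section 3.1. Set
$$K=1+4\alpha c,\qquad M=49\Lambda K,\qquad r=\frac1{8cK}.$$

**Algorithm 1: Smoothed Progressive Label Correction**

*Input:* the noisy labeling $\tilde\eta$ and round counts $N_1,N_2,N_3$.

1. Set $f\leftarrow f_{\tilde\eta}$ and run $N_1$ hard rounds.
2. Set $(\theta,\rho)\leftarrow(Kr,r)$.
3. Repeat $N_2$ times:
   - Set $\lambda\leftarrow\rho/(2\theta)$.
   - Let $q=(1-\lambda)y_f+\lambda(1-y_f)$ where $|f-\frac12|\le\theta$, and $q=y_f$ elsewhere.
   - Set $f\leftarrow f_q$ and $(\theta,\rho)\leftarrow(K\rho,\,7\sqrt{\Lambda\epsilon\theta})$.
4. Run $N_3$ hard rounds and return the result $f_{\rm final}$.

**Generalizing to finite samples and arbitrary noise.** Let $u_h=\phi(\frac12+|h-\frac12|)$ be the loss of $h$ on its own predictions. Put $B=2\Lambda K\epsilon$, and let $[z]_B$ denote $z$ clipped to $[-B,B]$. Given i.i.d. features $x_1,\dots,x_n$, let $\hat f\in\mathcal H$ minimize
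$$h\mapsto\sup_{g\in\mathcal H}\ \frac1n\sum_{i=1}^n\big[u_h(x_i)-u_g(x_i)\big]_B \tag{1}$$
to within $B/n$. This estimator does not read the noisy labels. We make no claim about its computational cost.

## 3 Analysis

### 3.1 Assumptions

**Definition 2 (Level set consistency; Zhang et al., 2021).** Let $I_q(s)=\mathbb E[w_q\mid t\ge s]$. The class $\mathcal H$ is $(\alpha,\epsilon)$-consistent at $q$ if $f_q$ exists and
$$|f_q(x)-\eta(x)|\le\alpha I_q(t(x))+\epsilon. \tag{2}$$

**Assumption 1.** For some $\alpha,\epsilon>0$, the class $\mathcal H$ is $(\alpha,\epsilon)$-consistent at every labeling that arises from PMD noise. The margin $t$ has a density bounded by $c=c^*$, and $c\epsilon\le\frac13$.

Zhang et al. do not spell out the quantifier on $q$. Their theorem fixes $(\alpha,\epsilon)$, lets the noise be any PMD noise, and applies (2) to it, so we assume exactly this. Lian et al. (2022) quantify over labelings explicitly. If $c\epsilon>\frac13$, the bound $3c\epsilon$ is empty. Note that $c\ge2$, because $t\le\frac12$.

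**Assumption 2.** The loss $\phi:[0,1]\to[0,\infty]$ is nonincreasing, and is finite and continuous on $(0,1]$. It is $\Lambda$-Lipschitz on $[\frac14,1]$, and $\phi(p)-\phi(p')\ge p'-p$ for $0<p\le p'\le\frac12$. Every $h\in\mathcal H$ has $\mathbb E[\phi(h)+\phi(1-h)]<\infty$.

The unit slope is a normalization, and it forces $\Lambda\ge1$. The absolute, square and cross-entropy losses have $\Lambda=1$, $\frac32$ and $4$.

Define $\psi(z)=\phi(\frac12-z)-\phi(\frac12+z)$. This function is odd and nondecreasing. It is $2\Lambda$-Lipschitz on $[-\frac14,\frac14]$, and $\psi(z)\ge z$ for $z\ge0$. By the definition of the risk,
$$\mathcal R(h,q)=\mathcal R(h,\eta^*)+\mathbb E[w_q\,\psi(m_h)]. \tag{3}$$

### 3.2 Main Result and Proof Sketch

We state the theorem and then the lemmas behind it. All proofs are in the appendix.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) Let the noise be PMD, let $\gamma\in(0,1]$, and suppose $S(e_0)\ge p_0>0$, where*
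$$e_0=\max\Big\{t_0,\ \frac1{4c},\ \frac{\alpha(1+c_1)/2+\epsilon}{1+\alpha(1+c_1)}\Big\}.$$
*Run Algorithm 1 with*

- *$N_1=\lceil2K\log(2/p_0)\rceil+\lceil K\log(2K)\rceil+1$;*
- *$N_2=2\lceil\log_2\log_2(1/\epsilon)\rceil$ if $M\epsilon\le r$, and $N_2=0$ otherwise;*
- *$N_3=\lceil K\log(2KM/\gamma)\rceil$.*

*Then $y_{f_{\rm final}}=\eta^*$ on $L((1+\gamma)\epsilon)$. In particular,*
$$\mathbb P[y_{f_{\rm final}}=\eta^*]\ge1-(1+\gamma)c\epsilon.$$
*The total number of rounds is at most $2\log_2\log_2\frac1\epsilon+O\big(K\log\frac{2K\Lambda}{p_0\gamma}\big)$.*

*(b) Let the noise be arbitrary. Suppose $d\ge1$ bounds the covering numbers by $\log\mathcal N(\xi\epsilon,\mathcal H,L_2(\mu))\le d\log(3/\xi)$, for all $\xi\in(0,1]$ and all finitely supported probability measures $\mu$. Then, for a universal constant $C$, with probability at least $1-\delta$,*
$$\operatorname{err}(\hat f)\le c\epsilon+C\sqrt{\Lambda Kc\epsilon}\,\Big(\frac{d+\log(1/\delta)}{n}\Big)^{1/4}.$$

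Under the density lower bound of Zhang et al., part (a) holds with $p_0=c_*(\frac12-e_0)$.

In part (b), a finite class has $d=\max\{1,\log|\mathcal H|\}$. A class of pseudo-dimension $v\ge1$ has log covering number $O(v\log(2/\xi))$ at radius $\xi$ (van der Vaart and Wellner, 1996, Theorem 2.6.7), so it has $d=O(v\log(1/\epsilon))$. With the other parameters fixed, $n=O(d/\epsilon^2)$ examples give error $(1+\gamma)c\epsilon$.

The first lemma is the global inequality described in the introduction. Write $q^b$ for the labeling equal to $\eta^*$ on $L(b)$ and to $q$ elsewhere.

**Lemma 1 (The cost of impure labels).** *Let $s>0$ with $S(s)>0$, and let $0\le b\le s$. If $q$ is exact on $L(s)$, then*
$$V(q)\ge V(q^b)+\mathbb E\big[w_q\,\psi(t-\epsilon)\,\mathbb 1\{t\ge b\}\big]. \tag{4}$$
*Consequently, every $h\in\mathcal H$ satisfies*
$$\mathcal R(h,\eta^*)-V(\eta^*)\ge\mathbb E\big[(\psi(t-\epsilon)-\psi(m_h))_+\,\mathbb 1\{t<s\}\big]. \tag{5}$$

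Following Zhang et al., call $L(e)$ *pure* for $f$ if $y_f$ is exact on it. The next lemma is a quantitative form of their one-round argument. We use it only for a number of rounds that does not grow with $1/\epsilon$.

**Lemma 2 (Hard rounds).** *Let $L(e)$ be pure for $f$, with $e\ge\epsilon$ and $S(e)>0$. After $k\ge1$ hard rounds, the model $f'$ satisfies $|f'-\eta|\le\epsilon+\alpha ce$. Moreover, $L(e')$ is pure for $f'$ for some $e'\in[\epsilon,e]$ with*
$$e'-\epsilon\le\frac\alpha k\log\frac1{S(e)}.$$
*If $S(e)\ge\frac12$, then also $e'-\epsilon\le\exp(-k/K)(e-\epsilon)$.*

A smoothed round tracks two quantities. By (2), the old classification error controls the new uniform error. By (5), the *square root* of $\epsilon$ times the old uniform error controls the new classification error. Two rounds therefore halve $\log(\rho/(M\epsilon))$.

**Lemma 3 (One smoothed round).** *Let $\epsilon\le\rho\le\theta\le1/(8c)$. Suppose $|f-\eta|\le\theta$ and $\operatorname{err}(f)\le c\rho$. Then one smoothed round returns $f'$ with*
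$$|f'-\eta|\le K\rho,\qquad \operatorname{err}(f')\le7c\sqrt{\Lambda\epsilon\theta}.$$

For part (b), define
$$\mathcal E(h)=\mathbb E\big[(t-\epsilon)_+\mathbb 1\{y_h\ne\eta^*\}\big],\qquad T(h,g)=\mathbb E\,[u_h-u_g]_B.$$
The last lemma says that a model with many mistakes is less confident than some competitor. The gap survives clipping at scale $\epsilon$, which makes the sampling error proportional to $\epsilon$.

**Lemma 4 (Clipped comparison).** *For each $\zeta>0$ there is $g\in\mathcal H$ such that $T(h,g)\ge\mathcal E(h)-\zeta$ for all $h\in\mathcal H$.*

**The strength of Assumption 1.** Since $T\le B$, Lemma 4 and inequality (6) below show that *every* $h\in\mathcal H$ has error at most $c\epsilon+2\sqrt{\Lambda Kc\epsilon}$. For small $\epsilon$, the assumption thus excludes any class containing two opposite classifiers, such as an unconstrained neural network. This is why part (b) can do without labels. What remains to be learned in this model is the step from error $\sqrt\epsilon$ to error $\epsilon$.

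Part (a) needs less. Its proof uses (2) only at $\tilde\eta$ and at labelings exact on the fixed set $L(e_0)$. That weaker hypothesis allows opposite classifiers. For example, with uniform margins and the square loss, every labeling exact on $L(\frac13)$ selects $\eta$ from $\{\eta,1-\eta\}$.

## 4 Lower Bounds

The following bounds apply to all algorithms, including randomized ones and those whose output lies outside $\mathcal H$. The instances use the square loss and PMD noise. They are $(1,\epsilon)$-consistent at *every* labeling, and their margin density is bounded away from zero. They therefore meet all the assumptions of Zhang et al.

**Theorem 2.**

*(i) Accuracy. Let $c\ge2$ and $0<c\epsilon\le\frac13$. Every algorithm, even one that knows $\mathcal H$ and the noisy distribution, has expected error at least $c\epsilon$ on some instance.*

*(ii) Rounds. Let $\kappa\ge13$ and $1\le k\le\log_2\log_2(1/\epsilon)-\log_2\log_2(5\kappa)$. Suppose an algorithm knows the noisy distribution and accesses $\mathcal H$ only through $k$ adaptive calls $q\mapsto f_q$. Then its expected error exceeds $\kappa\epsilon$ on some instance with $c=2$ and $t_0=\frac14$.*

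*(iii) Samples. Let $\epsilon\le\frac16$, and let $32\le d\le n$ be integers. There is a class with $\log|\mathcal H|\le d$ such that every algorithm given $\mathcal H$ and $n$ noisy examples has error at least $2^{-9}\sqrt\epsilon\,(d/n)^{1/4}$, with probability at least $\frac12$, on some instance with $c=2$ and $t_0=\frac14$.*

Thus, for $\alpha=1$ and $c=2$, reaching the original target $3c\epsilon$ takes $\Theta(\log\log(1/\epsilon))$ training calls in the worst case. Reaching it from samples takes $\Theta(d/\epsilon^2)$ examples.

## 5 Conclusion

Under level set consistency, the best attainable error is $c^*\epsilon$. Label correction approaches it in doubly logarithmically many rounds, and a clipped min–max estimator approaches it at the optimal sample rate under any noise. These guarantees belong to two different procedures. We do not know whether a few rounds of ordinary empirical risk minimization can attain both.

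## A Appendix

We use two elementary facts. First,
$$\operatorname{err}(h)\le c\epsilon+\sqrt{2c\,\mathcal E(h)}. \tag{6}$$
Indeed, the mistakes with $t\le\epsilon$ have mass at most $c\epsilon$. If those with $t>\epsilon$ have mass $p$, then $\mathcal E(h)\ge\int_0^\infty(p-cz)_+\,dz=p^2/(2c)$.

Second, if $q$ is exact on $L(e)$ and $S(e)>0$, then
$$I_q(s)=0\ \text{ for }s\ge e,\qquad I_q(s)\le1-\frac{S(e)}{S(s)}\le1-S(e)\le ce\ \text{ for }s<e. \tag{7}$$

### Proof of Lemma 1

Take a grid $s=s_0\ge s_1\ge\dots\ge s_k=b$ of mesh at most $\zeta$. Put $q_i=q^{s_i}$ and $U_i=\{s_{i+1}\le t<s_i\}$. Then $q_0=q$ and $q_k=q^b$. Every $q_i$ is exact on $L(s)$, so (2) applies to it.

Since $q_i$ is exact on $L(s_i)$, we have $I_{q_i}(t)\le c\zeta/S(s)$ on $U_i$. Hence $m_{f_{q_i}}\ge t-\epsilon-\zeta'$ on $U_i$, where $\zeta'=\alpha c\zeta/S(s)$. By (3),
$$\begin{aligned}V(q_i)&=\mathcal R(f_{q_i},q_{i+1})+\mathbb E[w_q\,\psi(m_{f_{q_i}})\mathbb 1_{U_i}]\\&\ge V(q_{i+1})+\mathbb E[w_q\,\psi(t-\epsilon-\zeta')\mathbb 1_{U_i}].\end{aligned}$$
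Sum over $i$ and let $\zeta\to0$. For small $\zeta$, the values $t-\epsilon-\zeta'$ stay in a compact subset of $(-\frac12,\frac12)$, where $\psi$ is uniformly continuous. This proves (4).

For (5), choose $q$ with $w_q=\mathbb 1\{t<s,\ m_h<t-\epsilon\}$, and take $b=0$. By (3) and (4),
$$\mathcal R(h,\eta^*)+\mathbb E[w_q\psi(m_h)]\ge V(q)\ge V(\eta^*)+\mathbb E[w_q\psi(t-\epsilon)].$$
Rearranging gives (5). ∎

### Proof of Lemma 2

Put $a_0=e$, and suppose $L(a_i)$ is pure for the current model, with $a_i\in[\epsilon,e]$. Since $S$ is continuous, there is $a_{i+1}\in[\epsilon,a_i]$ with
$$a_{i+1}-\epsilon=\alpha\Big(1-\frac{S(a_i)}{S(a_{i+1})}\Big). \tag{8}$$
Let $q$ be the current predictions. For $t>a_{i+1}$, (7) gives $\alpha I_q(t)+\epsilon\le a_{i+1}<t$. By (2), $L(a_{i+1})$ is pure for the next model. The uniform bound also follows from (2) and (7).

Set $e'=a_k$. By (8),
$$e'-\epsilon\le a_{i+1}-\epsilon\le\alpha\log\frac{S(a_{i+1})}{S(a_i)}.$$
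Summing over $i<k$ proves the first bound on $e'$.

If $S(e)\ge\frac12$, then (8) gives $a_{i+1}-\epsilon\le2\alpha c(a_i-a_{i+1})$. Therefore
$$a_{i+1}-\epsilon\le\frac{2\alpha c}{1+2\alpha c}(a_i-\epsilon)\le\exp(-1/K)(a_i-\epsilon).\qquad∎$$

### Proof of Lemma 3

Let $U=\{|f-\frac12|\le\theta\}$. Since $|f-\eta|\le\theta$, we have $y_f=\eta^*$ outside $U$, and $U\subseteq\{t\le2\theta\}$. The smoothed labeling $q$ is therefore exact on $L(2\theta)$. As $\lambda\le\frac12$,
$$w_q\le1-\lambda,\qquad \mathbb Ew_q\le\operatorname{err}(f)+\lambda\,\mathbb P[U]\le2c\rho.$$
Since $S(2\theta)\ge\frac34$, we get $I_q\le4c\rho$. Thus $|f'-\eta|\le\epsilon+4\alpha c\rho\le K\rho$. On $L(2\theta)$ we have $|f'-\eta|\le\epsilon<t$, so $f'$ makes no mistakes there.

Let $f^*=f_{\eta^*}$, so that $m_{f^*}\le t+\epsilon$. Put
$$\Delta=(\psi(t-\epsilon)-\psi(m_{f'}))_+\,\mathbb 1\{t<2\theta\}.$$
Apply (5), and then $\mathcal R(f',q)\le\mathcal R(f^*,q)$ together with (3):
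$$\begin{aligned}\mathbb E\Delta&\le\mathcal R(f',\eta^*)-\mathcal R(f^*,\eta^*)\\&\le\mathbb E\big[w_q(\psi(m_{f^*})-\psi(m_{f'}))\big]\\&\le\mathbb E\big[w_q(\psi(t+\epsilon)-\psi(t-\epsilon))\big]+\mathbb E[w_q\Delta]\\&\le4\Lambda\epsilon\cdot2c\rho+(1-\lambda)\,\mathbb E\Delta.\end{aligned}$$
Here the integrals against $w_q$ are over $\{t<2\theta\}$, where $|t\pm\epsilon|\le3\theta\le\frac14$. Since $\mathbb E\Delta$ is finite and $\lambda=\rho/(2\theta)$, we obtain $\mathbb E\Delta\le16\Lambda c\epsilon\theta$.

At a mistake of $f'$ we have $m_{f'}\le0$ and $t<2\theta$, so $\Delta\ge(t-\epsilon)_+$. Hence $\mathcal E(f')\le16\Lambda c\epsilon\theta$. By (6),
$$\operatorname{err}(f')\le c\epsilon+c\sqrt{32\Lambda\epsilon\theta}\le7c\sqrt{\Lambda\epsilon\theta}.\qquad∎$$

### Proof of Lemma 4

Let $V_0$ be the infimum of $V$ over labelings exact on $L(\epsilon)$, and write $a=(t-\epsilon)_+$.

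*Step 1: arbitrary labelings.* Fix $h\in\mathcal H$ and any labeling $q$. For $s\ge\epsilon$ with $S(s)>0$, apply (4) to $q^s$ with $b=\epsilon$:
$$\mathcal R(h,q^s)\ge V_0+\mathbb E[w_q\psi(a)\mathbb 1\{t<s\}].$$
Increase $s$ so that $S(s)\to0$. By dominated convergence,
$$\mathcal R(h,q)\ge V_0+\mathbb E[w_q\psi(a)]. \tag{9}$$

*Step 2: a lower bound on $\mathbb Eu_h$.* Let $A=\{y_h\ne\eta^*\}$ and $A'=\{y_h=\eta^*,\ m_h<a\}$. Choose $q$ with $w_q=\mathbb 1_{A\cup A'}$. Then $\mathcal R(h,q)=\mathbb Eu_h+\mathbb E[\psi(m_h)\mathbb 1_{A'}]$.

The function $a'=\min\{a,(m_h)_+\}$ equals $0$ on $A$, equals $m_h$ on $A'$, and equals $a$ elsewhere. So (9) reads
$$\mathbb Eu_h-V_0\ge\mathbb E[\psi(a)-\psi(a')].$$
Now
$$\psi(a)-\psi(a')=\big[\phi(\tfrac12-a)-\phi(\tfrac12-a')\big]+\big[\phi(\tfrac12+a')-\phi(\tfrac12+a)\big].$$
The first bracket is at least $a-a'\ge a\mathbb 1_A$. The second is nonnegative. It is also at least $u_h-\phi(\frac12+a)$, because $a'\le|m_h|$. Therefore
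$$\mathbb Eu_h-V_0\ge\mathcal E(h)+\mathbb E\big(u_h-\phi(\tfrac12+a)\big)_+. \tag{10}$$

*Step 3: the competitor.* Choose $q_0$ exact on $L(\epsilon)$ with $V(q_0)\le V_0+\zeta$, and let $g=f_{q_0}$. This choice does not depend on $h$. Since $u_g=\min\{\phi(g),\phi(1-g)\}$, we have $\mathbb Eu_g\le V_0+\zeta$.

By (2) and (7), $|g-\frac12|\le t+\epsilon+\alpha c\epsilon\le a+2K\epsilon$. Thus $u_g\ge\phi(\frac12+a)-B$. The inequality $[z]_B\ge z-(z-B)_+$ now gives
$$T(h,g)\ge\mathbb Eu_h-V_0-\zeta-\mathbb E\big(u_h-\phi(\tfrac12+a)\big)_+.$$
By (10), the right side is at least $\mathcal E(h)-\zeta$. ∎

### Proof of Theorem 1

**(a)** On $L(t_0)$, the PMD condition gives
$$w_{\tilde\eta}\le(\tfrac12-t)+c_1(\tfrac12-t)^{1+c_2}\le(1+c_1)(\tfrac12-t).$$
The same bound holds for $I_{\tilde\eta}(t)$. For $t>e_0$ we have $\alpha(1+c_1)(\frac12-t)+\epsilon<t$. So $L(e_0)$ is pure for the first model. Also $e_0\ge\epsilon$.

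Apply Lemma 2. After $\lceil2K\log(2/p_0)\rceil$ hard rounds, some $L(e)$ is pure with $0\le e-\epsilon\le\alpha/(2K)\le1/(8c)$. Then $S(e)\ge1-\frac13-\frac18>\frac12$. The next $\lceil K\log(2K)\rceil$ rounds give $e-\epsilon\le r/2$.

Suppose $M\epsilon\le r$. Then $e\le r$, and the last of the $N_1$ rounds gives $|f-\eta|\le Kr$ and $\operatorname{err}(f)\le cr$. After $k$ smoothed rounds, $(\theta,\rho)=(Kr_{k-1},r_k)$, where $r_{-1}=r_0=r$ and $r_{k+1}=\sqrt{M\epsilon\,r_{k-1}}$. Explicitly,
$$r_{2j-1}=r_{2j}=M\epsilon\Big(\frac r{M\epsilon}\Big)^{2^{-j}}.$$
This sequence is nonincreasing and at least $M\epsilon$. So $\epsilon\le\rho\le\theta\le1/(8c)$ throughout, and Lemma 3 applies inductively. At $j=N_2/2$ we have $(r/(M\epsilon))^{2^{-j}}\le(1/\epsilon)^{2^{-j}}\le2$. Hence $\theta\le2KM\epsilon$, and $L(\theta)$ is pure.

If instead $M\epsilon>r$, then $e-\epsilon\le M\epsilon$ already holds.

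In both cases, step 4 begins with a pure level set $L(e)$ such that $0\le e-\epsilon\le2KM\epsilon$ and $S(e)\ge\frac12$. By Lemma 2, it ends with $e-\epsilon\le\gamma\epsilon$. The density bound gives the stated probability.

**(b)** Let $\hat T(h,g)$ be the empirical average in (1), and let $Z=\sup_{h,g}|\hat T-T|$. Take $g$ from Lemma 4. Since $T$ is antisymmetric, $T(g,h)\le\zeta$ for every $h$. The objective (1) at $g$ is thus at most $\zeta+Z$. It follows that
$$\mathcal E(\hat f)\le\hat T(\hat f,g)+Z+\zeta\le2Z+2\zeta+B/n.$$
Letting $\zeta\to0$ gives $\mathcal E(\hat f)\le2Z+B/n$.

The functions $[u_h-u_g]_B/B$ form a $[-1,1]$-valued class $\mathcal F$. Since $|u_h-u_{h'}|\le\Lambda|h-h'|$ and $B\ge2\Lambda\epsilon$, we have $\log\mathcal N(\xi,\mathcal F,L_2(\mu))\le2d\log(3/\xi)$. For a class bounded by 1, the uniform entropy bound (van der Vaart and Wellner, 1996, Theorem 2.14.1) gives
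$$\frac{\mathbb EZ}{B}\le\frac{C'}{\sqrt n}\sup_\mu\int_0^1\sqrt{1+\log\mathcal N(\xi,\mathcal F,L_2(\mu))}\,d\xi\le C''\sqrt{\frac dn},$$
with universal constants. By the bounded differences inequality, $Z\le\mathbb EZ+B\sqrt{2\log(1/\delta)/n}$ with probability at least $1-\delta$. Substituting into (6) completes the proof. ∎

### Proof of Theorem 2

In every construction the noisy label is always 1, and $\eta^*=1$ on $L(t_0)$. The noise is therefore PMD. For the square loss, (3) becomes
$$\mathcal R(h,q)=\tfrac14+\mathbb E[m_h^2-z_qm_h],\qquad z_q=1-2w_q=\sigma(2q-1). \tag{11}$$

**(i)** Let $\mathcal X=[-\epsilon,\epsilon]\cup[2\epsilon,\frac12]$ and $t_0=2\epsilon$. Put density $c$ on the first interval, and spread the remaining mass uniformly on the second. The density there is positive, and it is at most $c$ because $c\ge2$.

Let $\mathcal H=\{h\}$ with $h(x)=\frac12+x$. Let $\eta_\pm=h\pm\epsilon$ on the first interval, and $\eta_\pm=h$ on the second. Both instances satisfy (2), and both have margin density at most $c$. The algorithm receives the same input in both. Their Bayes classifiers are opposite on mass $2c\epsilon$, so one of the two expected errors is at least $c\epsilon$.

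**(ii)** *Construction.* For $0\le j\le k$, let $s_j=\frac\epsilon5\big(\frac5{4\epsilon}\big)^{2^{-j}}$, and put $s_{k+1}=0$. Then $s_0=\frac14$ and $s_k>\kappa\epsilon$. For $j<k$,
$$s_{j+1}^2=\epsilon s_j/5,\qquad s_{j+1}\le s_j/8,$$
where the inequality uses $s_j\ge13\epsilon$.

Let $x=(t,i)$ be uniform on $[0,\frac12]\times\{1,\dots,Q\}$, and let $U_j=\{s_{j+1}\le t<s_j\}$. Each band $U_j$ splits into $Q$ cells according to $i$. Give each cell an independent uniform sign $\sigma$, and put $\sigma=1$ on $L(\frac14)$. Set $\eta=\frac12+\sigma t$.

The class is $\{h_0,\dots,h_k\}$, with $h_j=\frac12+\sigma m_j$. Here $m_k=t$, and for $j<k$,
$$m_j=\begin{cases}t,&t\ge s_j,\\ t-\epsilon,&s_{j+1}\le t<s_j,\\ 0,&t<s_{j+1}.\end{cases}$$
Thus $h_j$ depends only on the signs in $U_0,\dots,U_j$. Ties in training go to the smallest index.

*Consistency.* If the minimizer is $h_k=\eta$, then (2) holds. Suppose it is $h_j$ with $j<k$, and let $W=\mathbb E[w_q\mathbb 1_{U_j}]$. We have $\mathbb P[U_j]\ge s_j$, and $t\le\frac14$ wherever $m_j\ne t$. By (11),
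$$0\ge\mathcal R(h_j,q)-\mathcal R(\eta,q)=\mathbb E[(t-m_j)(z_q-t-m_j)]\ge\epsilon\Big(\frac{s_j}2-2W\Big)-\frac54s_{j+1}^2.$$
Hence $W\ge s_j/8\ge s_{j+1}$. Where $t<s_{j+1}$, this gives $|h_j-\eta|=t\le W\le I_q(t)$. Elsewhere $|h_j-\eta|\le\epsilon$. So (2) holds with $\alpha=1$.

*Each call reveals at most one band.* Consider a restricted run, in which call $j+1$ minimizes only over $h_0,\dots,h_j$. By induction, its query $q$ at call $j+1$ is independent of the signs in $U_j,\dots,U_k$. For $l>j$,
$$\mathcal R(h_l,q)-\mathcal R(h_j,q)=\mathbb E[m_l^2-m_j^2]-\mathbb E[\sigma(2q-1)(m_l-m_j)].$$
We have $m_l\ge m_j\ge0$. The difference $m_l-m_j$ is $\epsilon$ on $U_j$ and is $0$ on $L(s_j)$. The first term is therefore at least $\epsilon^2\,\mathbb P[U_j]\ge\epsilon^3$.

Given $q$, the second term is a sum of independent signs whose coefficients are bounded by the cell masses. Its variance is at most $1/Q$. By Chebyshev's inequality, it reaches $\epsilon^3$ with probability at most $1/(Q\epsilon^6)$. So the restricted and true runs agree except with probability $k^2/(Q\epsilon^6)$.

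The output of the restricted run is independent of the signs in $U_k$, which has mass $2s_k$. Averaged over the signs, the true run thus has expected error at least $s_k-k^2/(Q\epsilon^6)$. For large $Q$ this exceeds $\kappa\epsilon$, and so it does for some fixed choice of signs.

**(iii)** *Construction.* By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there is $\Omega\subseteq\{\pm1\}^d$ with $|\Omega|\ge2^{d/8}$ and pairwise Hamming distances at least $d/8$. Put
$$\beta=\tfrac1{16}\sqrt{d/n},\qquad s=\tfrac1{16}\sqrt{\epsilon\beta}.$$

Let $x=(t,i,v)$, where $(t,i)$ is uniform on $[0,\frac12]\times\{1,\dots,d\}$ and $v\in\{\pm1\}$. Let $F=\{\frac18\le t<\frac14\}$. Instance $\omega\in\Omega$ is defined as follows.

- The mean of $v$ given $(t,i)$ is $\beta\omega_i\mathbb 1_F$.
- The posterior is $\eta_\omega=\frac12+\omega_it$ for $t<s$, and $\eta_\omega=\frac12+t$ otherwise.

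All instances share the class of functions $h_\omega=\eta_\omega+\epsilon\,\omega_iv\,\mathbb 1_F$, for $\omega\in\Omega$.

*Consistency.* Fix the instance $\omega$. If the minimizer is $h_\omega$, then (2) holds. Suppose it is $h_{\omega'}$, where $\omega'$ differs from $\omega$ in a fraction $\pi\ge\frac18$ of the coordinates. Let $W=\mathbb E[w_q\mathbb 1_F]$.

On those coordinates, the integrand in (11) for $h_{\omega'}$ exceeds that for $h_\omega$ by $2\epsilon\omega_iv(1-2t-2w_q)$ on $F$, and by $2z_qt\ge-2t$ on $\{t<s\}$. The integrands agree everywhere else. Hence
$$0\ge\frac{\pi\epsilon\beta}4-4\epsilon W-2\pi s^2.$$
Since $2s^2\le\epsilon\beta/8$, we get $W\ge\beta/256$. Where $t<s$,
$$I_q(t)+\epsilon\ge\frac\beta{256}+\epsilon\ge\frac{\sqrt{\epsilon\beta}}8=2s\ge|h_{\omega'}-\eta_\omega|.$$
Elsewhere $|h_{\omega'}-\eta_\omega|\le\epsilon$. So (2) holds with $\alpha=1$.

*Testing.* The Kullback–Leibler divergence between the $n$-sample laws of two instances is at most
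$$n\beta\log\frac{1+\beta}{1-\beta}\le4n\beta^2=\frac d{64}.$$
By Fano's inequality, every estimator of a uniformly drawn $\omega$ fails with probability at least
$$1-\frac{d/64+\log2}{(d/8)\log2}\ge\frac12.$$

On $\{t<s\}$ all instances have the same marginal, and any two Bayes classifiers disagree there on mass at least $s/4$. A classifier with error below $s/8$ therefore identifies $\omega$. So on some instance, with probability at least $\frac12$, the error is at least $s/8=2^{-9}\sqrt\epsilon\,(d/n)^{1/4}$. ∎
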